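# Learning Stochastic Rules from Unordered Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamanishi (1992) proved that a stochastic rule with $m^*$ cells, whose countable model has description length $\ell(M^*)$, can be learned to Hellinger accuracy $\epsilon$ with confidence $1-\delta$ from $O((m^*\log(m^*/\epsilon)+\ell(M^*)+\log(1/\delta))/\epsilon)$ examples. Later work on model selection removes the logarithm from the first term. This paper reduces the second term. If the cells are generated by a list of possibly overlapping sets, only the unordered family of sets has to be described. The order and all the probability parameters together cost $O(m^*\log\log(1/\epsilon))$. The bound adapts to the target and extends to targets outside the class. For stochastic decision lists of fixed degree $k$ on $n$ attributes, a matching lower bound shows that the sample complexity is

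$$\Theta\left(\frac{n^k\min\{\log n,\ \log\log(1/\epsilon)\}+\log(1/\delta)}{\epsilon}\right).$$

The same order holds for the quadratic distance and, at fixed confidence, for the Kullback-Leibler divergence. Matching bounds are also given for lists of every bounded depth.

**Keywords.** Learning from examples, stochastic rules, stochastic decision lists, description length, sample complexity, local packing numbers

## 1. Introduction

Yamanishi (1992) and Kearns and Schapire (1994) extended the PAC model to *stochastic rules*, that is, conditional distributions of a class $Y$ given an attribute vector $\mathbf X$. Yamanishi studied rules that are constant on the cells of a finite partition. His main theorem states that, for two classes, an algorithm based on the MDL (Minimum Description Length) principle reaches Hellinger accuracy $\epsilon$ with probability $1-\delta$ from

$$O\left(\frac{m^*}{\epsilon}\log\frac{m^*}{\epsilon}+\frac{\ell(M^*)}{\epsilon}+\frac1\epsilon\log\frac1\delta\right)\tag{1}$$

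examples. Here $m^*$ is the number of cells of the target, and $\ell(M^*)$ is the code length of the model that specifies them. His principal application was to stochastic decision lists of degree $k$, where the leading term becomes $(n^k/\epsilon)\log(n/\epsilon)$. He asked for sharper upper bounds, for lower bounds, for bounds in Kullback-Leibler divergence, and for a treatment of targets outside the class.

Let us first review what is known. Model selection by robust tests (Birgé, 2006; Baraud, 2011) replaces $m^*\log(m^*/\epsilon)$ by $m^*$. For conditional distributions with an unknown attribute distribution, this follows from Theorem 1 and Proposition 4 of Sart (2017). The term $\ell(M^*)$ remains. For long decision lists it is of order $n^k\log n$, almost all of which describes the order of the decisions. Alternatively, the $\rho$-estimators of Baraud and Birgé (2018, Section 8) give a leading term $(V/\epsilon)\log(1/\epsilon)$, where $V$ is the VC-subgraph index. For decision lists $V$ is at least of order $n^k$. Thus the best leading term these results can supply is

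$$\frac{n^k}{\epsilon}\min\left\{\log n,\ \log\frac1\epsilon\right\}.\tag{2}$$

For the Kullback-Leibler divergence and sample size $N$, progressive mixtures (Yang & Barron, 1999; Catoni, 2004) give expected loss $O((m^*+\ell(M^*))/N)$. Bilodeau, Foster and Roy (2023) obtain $O(V\log^2N/N)$. The case of a single known partition is treated by Takeuchi (1995) and, with sharp dependence on the confidence, by Louati (2026).

This paper has two aims. The first is to improve (1), for an arbitrary class of rules with finite partitioning, to

$$O\left(\frac{m^*}{\epsilon}+\frac1\epsilon\min\left\{\ell(M^*),\ \bar\ell(M^*)+m^*\log\log\frac1\epsilon\right\}+\frac1\epsilon\log\frac1\delta\right).\tag{3}$$

Here $\bar\ell(M^*)\le\ell(M^*)$ is the description length of the model with its order forgotten. The first entry of the minimum recovers the known bound, and the second is new.

The second aim is to determine the sample complexity of stochastic decision lists. Bound (3) replaces $\log(1/\epsilon)$ in (2) by $\log\log(1/\epsilon)$, and we prove that no algorithm does better. For example, at $\epsilon=1/n$ and fixed confidence, (2) is $n^{k+1}\log n$, whereas the true order is $n^{k+1}\log\log n$.

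The main technical step is a bound on the local packing numbers of vector-valued decision lists, valid for every distribution and every center (Lemma 4). Its proof rebuilds a list greedily, in the spirit of Rivest (1987), from a short message saying when each decision may safely be taken. The closest precedent known to us is due to Mao, Weed and Rigollet (2018), who show that permutations of $m$ items have local entropy of order $m$ in the Kendall distance. That setting corresponds to uniformly weighted points, each lying in exactly two sets, with no probabilities to estimate.

The passage from packing numbers to an algorithm follows Birgé (2006; 2013), Baraud (2011) and Sart (2017), and we include the proofs in the form we need. The lower bound adapts the geometric family of step functions that Gao, Han and Zhang (2020) used for piecewise constant signals. As in Yamanishi's theorem, computation time is ignored. Our algorithm differs from his, and we do not optimize constants.

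Section 2 defines the rules and the unordered description length. Section 3 recalls the learning criterion. Section 4 describes the algorithm. Section 5 proves the target-dependent bounds. Section 6 gives matching bounds for stochastic decision lists.

## 2. Definition of stochastic rules and unordered description length

This section fixes the classes to be learned. All code lengths are in nats, and $|\cdot|$ applied to a vector is the Euclidean norm. We write

$$\operatorname{llog}x=\ln\ln(e^e+x)\ \ge1\qquad(x\ge0).$$

### 2.1. Stochastic rules with finite partitioning

Let the domain $\mathcal X$ be countable, and let the range $\mathcal Y$ have $s\ge2$ elements. A *stochastic rule* $P$ gives a distribution $P(\cdot\mid x)$ on $\mathcal Y$ for each $x\in\mathcal X$. We write $\sqrt P(x)$ for the unit vector $(\sqrt{P(y\mid x)})_{y\in\mathcal Y}$.

**Definition 1 (Countable models).** A *countable model* of *depth* $m$ is a sequence $M=\langle S_1,\ldots,S_m\rangle$ of distinct sets whose union is $\mathcal X$. Its *cells* are the sets $S_t\setminus(S_1\cup\cdots\cup S_{t-1})$. Let $C(M)$ be the set of rules that are constant on each cell. A *class of stochastic rules with finite partitioning* is a union $C=\bigcup_{M\in\mathcal M}C(M)$ over a finite set $\mathcal M$ of models. □

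Every finite partition is such a sequence, so this covers all the classes in Yamanishi's theorem. Fix a code-length function $\ell$ on $\mathcal M$ with $\sum_Me^{-\ell(M)}\le1$.

**Definition 2 (Unordered description length).** Let $[M]$ be the set of models in $\mathcal M$ that are rearrangements of $M$. For $M$ of depth $m$, put

$$\bar\ell(M)=-\ln\sum_{M'\in[M]}e^{-\ell(M')},\qquad\Gamma(M,x)=sm+\min\{\ell(M),\ \bar\ell(M)+m\operatorname{llog}x\}.\qquad\square$$

### 2.2. Stochastic decision lists

Let $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{0,1\}$. A *term* is a conjunction of at most $k$ literals on distinct attributes, identified with the set on which it is true. There are $T=\sum_{i=0}^k2^i\binom ni$ terms, including the constant term. A *stochastic decision list of degree $k$* is a rule whose model is a sequence of distinct terms ending with the constant term. Let $C^k_{DL}(n,m)$ be the class of these rules with depth at most $m$, and put $C^k_{DL}(n)=C^k_{DL}(n,T)$.

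Yamanishi's code gives a model of depth $m$ the length $\ell(M)=\ln(T(T-1)\cdots(T-m+1))$. The model has $(m-1)!$ rearrangements that end with the constant term, so

$$\bar\ell(M)=\ell(M)-\ln(m-1)!=\ln\left(m\binom Tm\right)\le2m\ln\frac{eT}m.\tag{4}$$

For $m=T$, the length $\ell(M)$ is $\ln T!$, while $\bar\ell(M)$ is only $\ln T$.

## 3. The learning criterion

Examples $(x_1,y_1),\ldots,(x_N,y_N)$ are drawn independently from $Q(x)P^*(y\mid x)$, where both $Q$ and the target $P^*$ are unknown. The Hellinger, variation, quadratic and Kullback-Leibler distances $d_H,d_V,d_Q,d_{KL}$ from $P^*$ to $P$ are the $Q$-averages of

$$\sum_y(\sqrt{p_y}-\sqrt{q_y})^2,\qquad\sum_y|p_y-q_y|,\qquad\sum_y(p_y-q_y)^2,\qquad KL(p\|q)=\sum_yp_y\ln\frac{p_y}{q_y},$$

respectively, where $p=P^*(\cdot\mid x)$ and $q=P(\cdot\mid x)$.

**Definition 3 (Sample complexity).** An algorithm with output $\hat P$ meets the *$(\epsilon,\delta)$-criterion* for a distance $d$ if $\mathrm{Prob}[d(P^*,\hat P)\ge\epsilon]\le\delta$. The *sample complexity* of $C$ is the least $N$ for which some algorithm meets the criterion for all $Q$ and all $P^*\in C$. □

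Our lower bounds allow randomized algorithms and arbitrary output rules. Our algorithms output a member of $C$, except for the Kullback-Leibler algorithm, which outputs a mixture.

**Lemma 1.** We have $d_Q\le4d_H$, $d_H\le d_{KL}$ and $d_H\le d_V$. If $p_y\le Bq_y$ for all $y$, then

$$KL(p\|q)\le(2+\ln B)\,|\sqrt p-\sqrt q|^2.\qquad\square$$

The first inequality follows from $\sqrt{p_y}+\sqrt{q_y}\le2$. For the others, see Tsybakov (2009, Section 2.4) and Massart (2007, Lemma 7.23).

## 4. Learning strategy based on pairwise comparison of description lengths

This section presents the algorithm. It quantizes the class at a precision determined by the observed attribute vectors, and then compares the quantized rules in pairs.

### 4.1. Groups of models and their penalties

Each model $M$, of depth $m$, belongs to two *groups*. Each group $G$ has a dimension $D_G$ and a code length $L_G$:

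$$\begin{aligned}&\text{first kind:}&&G=\{M\},&&D_G=sm,&&L_G=\ell(M)+\ln2;\\&\text{second kind:}&&G=[M],&&D_G=sm+m\operatorname{llog}(N/m),&&L_G=\bar\ell(M)+\ln2.\end{aligned}$$

Groups of different kinds are regarded as distinct. Then $\sum_Ge^{-L_G}\le1$. The smaller of the two values of $D_G+L_G$ for a given $M$ is $\Gamma(M,N/m)+\ln2$. Put

$$C_G=\bigcup_{M\in G}C(M),\qquad\mathrm{pen}(G)=2(c_1D_G+L_G),$$

where $c_1\ge1$ is the universal constant of Lemma 5 below.

### 4.2. The algorithm

Define

$$h^2(P,P')=\sum_{i=1}^N|\sqrt P(x_i)-\sqrt{P'}(x_i)|^2,\qquad\Lambda(P,P')=\sum_{i=1}^N\ln\frac{\sqrt{P(y_i\mid x_i)}+2\sqrt{P'(y_i\mid x_i)}}{2\sqrt{P(y_i\mid x_i)}+\sqrt{P'(y_i\mid x_i)}},$$

with $0/0=1$. The function $h$ is a pseudometric, and $\Lambda(P',P)=-\Lambda(P,P')$. The quantity $2\Lambda(P,P')$ is the difference between the description lengths of the labels under the rules proportional to $(2\sqrt P+\sqrt{P'})^2$ and $(\sqrt P+2\sqrt{P'})^2$. Moving two hypotheses toward each other before comparing them is Birgé's device for making a likelihood ratio test robust (see Birgé, 2013).

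The algorithm $\mathcal A$ has three steps.

1° For each group $G$, use $x_1,\ldots,x_N$ to choose a maximal set $\mathcal H_G\subset C_G$ whose distinct members satisfy $h^2>D_G$. This set is finite.

2° For each pair $(G,P)$ with $P\in\mathcal H_G$, compute

$$\Upsilon(G,P)=\mathrm{pen}(G)+\max_{G',\ P'\in\mathcal H_{G'}}\{\Lambda(P,P')-\mathrm{pen}(G')\}.$$

3° Choose a pair $(\hat G,\hat P)$ minimizing $\Upsilon$, and output $\hat P$.

The algorithm does not use $\epsilon$, $\delta$, $Q$ or the depth of the target.

## 5. Sample complexity bounds

In this section we prove (3) and its Kullback-Leibler counterpart. The letters $c,c'$ and the constants in $O(\cdot)$ denote universal constants, which may change from line to line.

### 5.1. Target-dependent sample size bounds for the Hellinger distance

**Theorem 1 (Target-dependent bound in terms of unordered description length).** Let $Q$ be any distribution, and let $P^*$ be any stochastic rule, not necessarily in $C$. Let $M\in\mathcal M$ have depth $m$, let $P_1\in C(M)$, and let $0<\delta<1$. With probability at least $1-\delta$, the output of $\mathcal A$ satisfies

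$$d_H(P^*,\hat P)\le c\left\{d_H(P^*,P_1)+\frac{\Gamma(M,N/m)+\ln(1/\delta)}N\right\}.\tag{5}$$

In particular, suppose that $P^*\in C(M^*)$, where $M^*\in\mathcal M$ has depth $m^*$, and let $0<\epsilon\le1$. Then $\mathcal A$ meets the $(\epsilon,\delta)$-criterion for $d_H$ whenever

$$N\ge\frac{c'}\epsilon\left(sm^*+\min\left\{\ell(M^*),\ \bar\ell(M^*)+m^*\operatorname{llog}\frac1\epsilon\right\}+\ln\frac1\delta\right).\qquad\square\tag{6}$$

The proof uses six lemmas. The first is a version of the counting argument of Chow (1961).

**Lemma 2.** Let $S_1,\ldots,S_m$ cover a collection of $J$ points. Each ordering of the sets assigns every point to the first set that contains it. At most $\binom{J+m}m$ different assignments arise in this way. □

**Proof.** Consider all ways of assigning each point to a set that contains it. The assignment given by an ordering is the unique minimizer of the sum of the ranks of the assigned sets. This sum depends only on the number of points that each set receives. Hence these $m$ numbers determine the assignment. □

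The second is the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989, Appendix A2).

**Lemma 3.** Suppose that a finite family of events has at most $\Pi$ different intersections with any $2J$ points, and let $J\ge8/\alpha$. The probability that some member of measure greater than $\alpha$ contains none of $J$ independent random points is at most $2\Pi\,2^{-\alpha J/2}$. □

We now come to the main lemma. Let $\mu$ be a probability measure with finite support $V$, and write $\|f\|^2=\int|f|^2d\mu$. Let $S_1,\ldots,S_m\subset V$ cover $V$. A *list function* is given by an ordering of the indices $1,\ldots,m$ and by vectors $a_1,\ldots,a_m$ in the unit ball of $\mathbf R^s$. Its value at $x$ is $a_t$, where $t$ is the first index in the ordering with $x\in S_t$.

**Lemma 4 (Local packing numbers of list functions).** Let $g$ be any map from $V$ to the unit ball of $\mathbf R^s$, let $0<\gamma\le2$, and let $\rho\ge1$. Let $F$ be a set of list functions such that $\|f-g\|^2\le\rho\gamma$ for all $f\in F$, and $\|f-f'\|^2>\gamma$ for all distinct $f,f'\in F$. Then

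$$\ln|F|\le c\,m\left(s\ln(2\rho)+\operatorname{llog}\frac1\gamma\right).\qquad\square$$

**Proof.** We give at least half of the members of $F$ a short message, from which a decoder recovers them to within $\sqrt\gamma/2$. All integrals are with respect to $\mu$. Put

$$\lambda=\ln(e^e+1/\gamma),\qquad\eta=\frac{10^{-4}\gamma}{\rho m},\qquad\zeta=\sqrt{m\eta},\qquad J=\left\lceil\frac{c_0m\lambda}\gamma\right\rceil,$$

where $c_0$ is a large universal constant. Draw $J$ independent *probes* $(\omega_j,u_j)$, with position $\omega_j\sim\mu$ and an independent height $u_j$ uniform on $[0,8]$. We say that a probe lies in a subset of $V$ if its position does. The decoder knows $\mu,g,\gamma,\rho$, the sets $S_t$, and the probes.

Fix $f\in F$, together with its ordering, its vectors $a_t$ and its cells $R_t\subset S_t$. Let $w=|f-g|^2\le4$. Call probe $j$ *protected* if $u_j<w(\omega_j)$. Let $\alpha_t$ be the least positive multiple of $1/m$ that is at least $\mu(R_t)$. Let $\beta_t$ be the least positive multiple of $\eta$ that is at least $\int_{R_t}w$. Then

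$$\sum_t\alpha_t\le2,\qquad\sum_t\beta_t\le\|f-g\|^2+\zeta^2.\tag{7}$$

Since $\zeta\|f-g\|\le\gamma/100$ and $\zeta^2\le10^{-4}\gamma$, we also have

$$(\|f-g\|+3\zeta)^2\le\|f-g\|^2+0.08\gamma.\tag{8}$$

*Step 1: A greedy reconstruction.* The following procedure is run with knowledge of $f$. Initially $W=V$, and every index is unused and inactive. In each of $m$ rounds, put $U_t=W\cap S_t$ for every unused $t$. Let $b_t$ be the mean of $g$ on $U_t$, with $b_t=0$ if $U_t$ is empty. Then do the following.

(a) The round is a *checkpoint* for an inactive index $t$ if

$$\mu(U_t)\le\alpha_t,\qquad\int_{U_t}|g-b_t|^2\le\beta_t,\tag{9}$$

and if $\mu(U_t)$ is less than half its value at the previous checkpoint for $t$, when there was one.

(b) At a checkpoint, $t$ becomes permanently *active* if $\mu(U_t)|a_t-b_t|^2\le8\beta_t$. At that moment set

$$\sigma_t=\sqrt{\eta/\mu(U_t)},\qquad\tilde a_t=b_t+\sigma_tz_t/\sqrt s,$$

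where $z_t\in\mathbf Z^s$ is obtained by rounding each coordinate of $\sqrt s(a_t-b_t)/\sigma_t$ toward zero. If $U_t$ is empty, set $\sigma_t=0$ and $z_t=0$.

(c) Call an unused index $t$ *free* if $U_t\setminus R_t$ contains no protected probe. *Use* the smallest unused index $t$ that is active, is free, and satisfies

$$\int_{U_t}|\tilde a_t-g|^2\le(\sqrt{\beta_t}+\sqrt\eta)^2.\tag{10}$$

To use $t$ means to put $\tilde R_t=U_t$, define $\tilde f=\tilde a_t$ on $\tilde R_t$, and delete $S_t$ from $W$.

The sets $U_t$ only shrink. Hence a free index stays free. Also, from the activation of $t$ onward,

$$\mu(U_t)\sigma_t^2\le\eta,\qquad|z_t|^2\le8s\beta_t/\eta,\qquad|\tilde a_t-a_t|\le\sigma_t\ \text{ if }U_t\ne\emptyset.\tag{11}$$

We check that (c) always finds an index. Let $t$ be the unused index that comes first in the ordering of $f$. Then $U_t\subset R_t$, so $t$ is free and $\int_{U_t}|a_t-g|^2\le\beta_t$. Condition (9) holds because the mean minimizes squared error.

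Suppose that $t$ is still inactive after (b). Then it has a latest checkpoint, possibly the present round. The set $U'\supset U_t$ at that checkpoint satisfies $\mu(U')\le2\mu(U_t)$. If $b'$ is the mean of $g$ on $U'$, the triangle inequality gives

$$\sqrt{\mu(U_t)}\,|a_t-b'|\le\left(\int_{U_t}|a_t-g|^2\right)^{1/2}+\left(\int_{U'}|g-b'|^2\right)^{1/2}\le2\sqrt{\beta_t}.$$

Thus $\mu(U')|a_t-b'|^2\le8\beta_t$, and $t$ would have been activated at that checkpoint. This contradiction shows that $t$ is active. Now (10) follows from (11) and the triangle inequality.

Let $\nu_t$ be the number of checkpoints for $t$, up to and including its activation. At the $i$-th checkpoint, $\mu(U_t)\le2^{1-i}\alpha_t$. A checkpoint with $\mu(U_t)\le\eta$ always causes activation, since $|a_t-b_t|\le2$ and $\beta_t\ge\eta$. As $\alpha_t\ge\eta$, it follows that $\nu_t\le2+\log_2(\alpha_t/\eta)$. By concavity and (7),

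$$\sum_t\nu_t\le m\left(2+\log_2\frac2{m\eta}\right)=O(m\rho\lambda).\tag{12}$$

*Step 2: Accuracy of the reconstruction.* The sets $\tilde R_t$ are the cells of the ordering in which the indices were used. Let $B=\bigcup_t(\tilde R_t\setminus R_t)$ be the set of points that this ordering assigns differently from the ordering of $f$. Only free indices are used, so $B$ contains no protected probe.

Every ordering has such a disagreement set $B'$. The associated event $\{(\omega,u):\omega\in B',\ u<w(\omega)\}$ has measure $\frac18\int_{B'}w$. Apply Lemma 3 to these events with $\alpha=\gamma/800$, taking $\Pi$ from Lemma 2. We obtain

$$\int_Bw\le0.01\gamma,\tag{13}$$

except with probability $2\binom{2J+m}m2^{-\gamma J/1600}$. The logarithm of the binomial coefficient is $O(m(\lambda+\ln c_0))$, while $\gamma J\ge c_0m\lambda$. The exceptional probability is therefore at most $1/4$ when $c_0$ is large.

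Let $f^\circ$ equal $a_t$ on $\tilde R_t$. By (11), $\|\tilde f-f^\circ\|\le\zeta$. By (10), Minkowski's inequality and (7),

$$\|\tilde f-g\|\le\Big(\sum_t\beta_t\Big)^{1/2}+\zeta\le\|f-g\|+2\zeta.\tag{14}$$

Hence (8) gives $\|f^\circ-g\|^2\le\|f-g\|^2+0.08\gamma$. The functions $f^\circ$ and $f$ agree outside $B$. Subtracting the common part and using (13), we get $\int_B|f^\circ-g|^2\le0.09\gamma$. Consequently, whenever (13) holds,

$$\|\tilde f-f\|\le\zeta+0.3\sqrt\gamma+0.1\sqrt\gamma<\sqrt\gamma/2.\tag{15}$$

*Step 3: Signals.* The decoder cannot tell which probes are protected. We define a larger set of probes that it will be able to recognize. Put $\bar w=(|\tilde a_t-g|+\sigma_t)^2$ on $\tilde R_t$. In the round in which $t$ is used, probe $j$ is emitted as a *signal* if:

- $\omega_j\in\tilde R_t$ and $u_j<\bar w(\omega_j)$; and
- $\omega_j\notin S_v$ for every unused index $v\ne t$ that is free in this round.

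The signals of one round are emitted in increasing order of $j$.

Every protected probe $j$ is a signal. Indeed, if $\omega_j\in\tilde R_t$, then $\omega_j\in R_t$ because $t$ is free when used. So (11) gives $w(\omega_j)\le\bar w(\omega_j)$. Moreover, this very probe prevents every other unused $v$ with $\omega_j\in S_v$ from being free.

Let $\Sigma_v$ be the sequence of all signals lying in $S_v\setminus\tilde R_v$, in order of emission. We claim:

(∗) *An unused index $v$ is free in a round if and only if all of $\Sigma_v$ was emitted in earlier rounds.*

Suppose that $v$ is free. By the definition of a signal, no other index emits a signal in $S_v$ from this round until $v$ is used. After that, no point of $S_v$ remains in $W$. So $\Sigma_v$ is already complete. Conversely, if $v$ is not free, then $U_v\setminus R_v$ contains a protected probe. This probe has not yet been emitted, and it will be emitted by an index other than $v$. It therefore belongs to $\Sigma_v$, which proves (∗).

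Next we bound the number of signals. The expected number of protected probes is at most $J\rho\gamma/8$. The procedure of Step 1 depends on the probes only through the protected ones, and hence so does $\bar w$. By (11), (14) and (8),

$$\int\bar w\le(\|f-g\|+3\zeta)^2\le2\rho\gamma.$$

Condition on the indices and values of the protected probes. Each remaining probe then has its original law conditioned on $\{u\ge w(\omega)\}$, an event of probability at least $1/2$. It satisfies $u<\bar w(\omega)$ with conditional probability at most $2\cdot2\rho\gamma/8$. Thus the expected number of signals is at most $J\rho\gamma$. With probability at least $3/4$,

$$\text{the number of signals is at most }\ r:=4J\rho\gamma=O(m\rho\lambda).\tag{16}$$

*Step 4: The message.* Assume (13) and (16). Mark each signal independently with probability $q=m/(\lambda r)\le1$, and let $K\subset\{1,\ldots,J\}$ be the set of marked signals. Let $\tau_v$ be the number of members of $\Sigma_v$ after its last marked member, or the length of $\Sigma_v$ if none is marked. Then $\mathbf E|K|\le m/\lambda$ and $\mathbf E\tau_v\le\sum_{i\ge1}(1-q)^i\le1/q$. By Markov's inequality, some marking satisfies

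$$|K|\le3m/\lambda,\qquad\sum_v\tau_v\le3m/q=O(m\rho\lambda^2).\tag{17}$$

Fix such a marking, and let $\kappa_v$ be the number of marked signals in $\tilde R_v$. The message consists of $K$ and

$$(m\alpha_t,\ \beta_t/\eta,\ \nu_t,\ \kappa_t,\ \tau_t,\ z_t)_{t=1,\ldots,m}.$$

We show by induction on the rounds that the decoder can replay Step 1. Suppose that it has replayed the earlier rounds, so that it knows $W$ and the signals emitted so far. It can test (a). It activates $t$ at its $\nu_t$-th checkpoint, and computes $\sigma_t$ and $\tilde a_t$ from $U_t$ and $z_t$.

For an unused $v$, the signals emitted so far in $S_v$ form an initial segment of $\Sigma_v$. The decoder knows that $\Sigma_v$ has $|\{j\in K:\omega_j\in S_v\}|-\kappa_v$ marked members. It also knows that $\Sigma_v$ ends $\tau_v$ places after the last of them, or has length $\tau_v$ if there are none. So it can tell whether the segment is all of $\Sigma_v$. By (∗), it knows which indices are free. It can therefore carry out (c) and compute the new signals. Thus the message determines $\tilde f$.

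*Step 5: Counting the messages.* There are at most $(e(1+A))^d$ vectors of $d$ nonnegative integers with sum at most $Ad$.

- By (7), (12) and (17), the $5m$ integers $m\alpha_t,\beta_t/\eta,\nu_t,\kappa_t,\tau_t$ have sum $O(m\rho^2\lambda^2)$. They can be chosen in $e^{O(m\ln(\rho\lambda))}$ ways.
- By (7) and (11), the $sm$ integer coordinates of the vectors $z_t$ have absolute sum at most $\sum_t|z_t|^2=O(sm\rho^2)$. Including signs, they can be chosen in $e^{O(sm\ln(2\rho))}$ ways.
- The set $K$ can be chosen in at most $(eJ\lambda/(3m))^{3m/\lambda}=e^{O(m)}$ ways, since $\ln(J\lambda/m)=O(\lambda)$.

Hence there are at most $\exp(O(sm\ln(2\rho)+m\ln\lambda))$ messages.

The set $F$ is finite, being a bounded separated set in a finite-dimensional space. For each $f\in F$, (13) and (16) hold together with probability at least $1/2$. So for some choice of the probes they hold for at least half of $F$. By (15), those members have distinct messages. Since $\ln\lambda=\operatorname{llog}(1/\gamma)$, the lemma follows. □

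The next lemma plays the role that Kraft's inequality plays in Yamanishi's proof.

**Lemma 5.** Let $h_*$ be defined like $h$, from any $N'\le2N$ attribute vectors. Let $\mathcal H\subset C_G$ be a set whose distinct members satisfy $h_*^2>D_G$. There is a universal $c_1\ge1$ such that, for every rule $P_0$,

$$\sum_{P\in\mathcal H}e^{-h_*^2(P_0,P)/24}\le e^{c_1D_G}.\qquad\square$$

**Proof.** We claim that, for $\rho\ge1$, at most $e^{cD_G\ln(2\rho)}$ members satisfy $h_*^2(P_0,P)\le\rho D_G$.

For a group of the first kind, the maps $\sqrt P$ lie in a linear space of dimension at most $sm$. Comparison of volumes gives the bound $(1+2\sqrt\rho)^{sm}$.

For a group of the second kind, put $\gamma=D_G/N'$. If $\gamma>2$, then $|\mathcal H|\le1$. Otherwise apply Lemma 4 to the empirical measure with $g=\sqrt{P_0}$, noting that $1/\gamma\le N/m$.

This proves the claim. The sum is therefore at most $\sum_{\rho=1}^\infty\exp\{D_G(c\ln(2\rho)-(\rho-1)/24)\}$, which is $e^{O(D_G)}$ because $D_G\ge1$. □

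**Lemma 6.** Conditionally on $x_1,\ldots,x_N$, any two rules $P_0,P$ satisfy

$$\mathbf E\,e^{\Lambda(P_0,P)}\le\exp\{4h^2(P^*,P_0)-h^2(P_0,P)/12\}.\qquad\square$$

**Proof.** Fix $i$, and write $a=\sqrt{P_0}(x_i)$, $b=\sqrt P(x_i)$ and $v=\sqrt{P^*}(x_i)$. Put $\psi_y=(b_y-a_y)/(2a_y+b_y)$, or $\psi_y=0$ if the denominator vanishes. The $i$-th factor of $e^\Lambda$ has mean $1+\sum_yv_y^2\psi_y$. We have

$$|\psi_y|\le1,\qquad2a_y|\psi_y|\le|b_y-a_y|,\qquad a_y^2\psi_y=\tfrac13a_y(b_y-a_y)(1-\psi_y)\le\tfrac13a_y(b_y-a_y).$$

Since $a$ and $b$ are unit vectors, $\sum_ya_y(b_y-a_y)=-|a-b|^2/2$. Expanding $v_y^2=a_y^2+2a_y(v_y-a_y)+(v_y-a_y)^2$ gives

$$\sum_yv_y^2\psi_y\le-\tfrac16|a-b|^2+|v-a||a-b|+|v-a|^2\le4|v-a|^2-\tfrac1{12}|a-b|^2.$$

Use $1+x\le e^x$ and multiply over $i$. □

The last lemma passes from the sample to $Q$ by the usual symmetrization argument.

**Lemma 7.** Let $\xi>0$. With probability at least $1-2e^{-\xi}$, every group $G$ and every $P\in C_G$ satisfy

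$$Nd_H(P^*,P)\le24h^2(P^*,P)+c(D_G+L_G+\xi).\qquad\square$$

**Proof.** Fix $G$ and put $z=L_G+\xi$. Draw a second independent sample $x_1',\ldots,x_N'$. Write $h(P)=h(P^*,P)$, and let $h'(P)$ be the same quantity for the second sample.

Condition on the unordered pairs $\{x_i,x_i'\}$, so that only independent fair swaps remain random. Choose a maximal set $\mathcal H$ as in Lemma 5 for the combined sample. The summands of $h^2$ and $h'^2$ lie in $[0,2]$, where $(a-b)^2\le2(a+b)$. Hence $\cosh x\le e^{x^2/2}$ gives

$$\mathbf E\,e^{(h'^2(P)-h^2(P))/4}\le e^{(h^2(P)+h'^2(P))/16}.$$

The sum $h^2(P)+h'^2(P)$ is fixed by the conditioning. Therefore

$$\mathbf E\,e^{(h'^2(P)-3h^2(P))/8}\le e^{-(h^2(P)+h'^2(P))/16}.$$

Sum over $\mathcal H$, and apply Lemma 5 and Markov's inequality. With probability at least $1-e^{-z}$, all $P\in\mathcal H$ satisfy $h'^2(P)\le3h^2(P)+8(c_1D_G+z)$. Every member of $C_G$ is within $\sqrt{D_G}$ of a member of $\mathcal H$ on the combined sample. So on the same event,

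$$h'^2(P)\le12h^2(P)+A\quad\text{for all }P\in C_G,\qquad A=14D_G+8(c_1D_G+z).\tag{18}$$

On the other hand, for a fixed $P$ and without conditioning, $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbf E\,e^{-h'^2(P)/2}\le e^{-Nd_H(P^*,P)/4}$. Hence $Nd_H(P^*,P)\le2h'^2(P)+3$ with probability at least $1/2$.

Suppose that the first sample admits a rule $P\in C_G$ with $Nd_H(P^*,P)>24h^2(P)+2A+3$. Then (18) fails with conditional probability at least $1/2$. Such first samples therefore have probability at most $2e^{-z}$. Summing over $G$ proves the lemma. □

**Proof of Theorem 1.** Let $\xi=\ln(4/\delta)$. Let $G_0$ be a group containing $M$ with $D_{G_0}+L_{G_0}=\Gamma(M,N/m)+\ln2$. By maximality, there is $P_0\in\mathcal H_{G_0}$, depending only on the attribute vectors, with $h^2(P_0,P_1)\le D_{G_0}$. Write $h_0=h(P^*,P_0)$.

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbf E\,e^{h^2(P^*,P_1)/2}\le e^{Nd_H(P^*,P_1)}$. Thus, with probability at least $1-e^{-\xi}$,

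$$h_0^2\le4Nd_H(P^*,P_1)+4\xi+2D_{G_0}.\tag{19}$$

Conditionally on the attribute vectors, Lemmas 5 and 6 give

$$\mathbf E\sum_G\sum_{P\in\mathcal H_G}\exp\left\{\Lambda(P_0,P)-4h_0^2+\frac{h^2(P_0,P)}{24}-\frac{\mathrm{pen}(G)}2\right\}\le\sum_Ge^{-L_G}\le1.$$

So, with probability at least $1-e^{-\xi}$, all $G$ and all $P\in\mathcal H_G$ satisfy

$$\Lambda(P_0,P)\le4h_0^2-\frac{h^2(P_0,P)}{24}+\frac{\mathrm{pen}(G)}2+\xi.\tag{20}$$

On this event, $\Upsilon(G_0,P_0)\le\mathrm{pen}(G_0)+4h_0^2+\xi$. By antisymmetry,

$$\Upsilon(\hat G,\hat P)\ge\mathrm{pen}(\hat G)-\Lambda(P_0,\hat P)-\mathrm{pen}(G_0).$$

Apply (20) to $\hat P$ and use the minimality of $\Upsilon(\hat G,\hat P)$. This yields

$$\frac{h^2(P_0,\hat P)}{24}+\frac{\mathrm{pen}(\hat G)}2\le8h_0^2+2\,\mathrm{pen}(G_0)+2\xi.$$

Hence $h^2(P^*,\hat P)+D_{\hat G}+L_{\hat G}=O(h_0^2+\mathrm{pen}(G_0)+\xi)$. Together with (19) and Lemma 7, this gives (5). The total failure probability is at most $4e^{-\xi}=\delta$.

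For the second assertion, take $P_1=P^*$ and put $b=N\epsilon/m^*$. Condition (6) implies $b\ge c'$. For $b\ge1$ we have $\operatorname{llog}(b/\epsilon)\le\operatorname{llog}(1/\epsilon)+\ln b$. The right side of (5) is therefore at most $c\epsilon(1/c'+(\ln b)/b)$, which is less than $\epsilon$ when $c'$ is large. □

### 5.2. Target-dependent bounds for the Kullback-Leibler divergence

Converting Theorem 1 by smoothing and Lemma 1 would lose a logarithmic factor. We avoid the loss by mixing over a finer net near $\hat P$. This works because $\ln(2\rho)$ and $\operatorname{llog}(1/\gamma)$ enter Lemma 4 additively. The mixture is a progressive mixture in the sense of Yang and Barron (1999) and Catoni (2004). Smoothed empirical Hellinger nets are also used by Bilodeau et al. (2023).

**Theorem 2 (Target-dependent bound for the Kullback-Leibler divergence).** Let $s=2$. There is an algorithm that takes $2N$ examples and outputs a rule $\tilde P$ such that, for every $Q$, every $M^*\in\mathcal M$ of depth $m^*$, and every $P^*\in C(M^*)$,

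$$\mathbf E\,d_{KL}(P^*,\tilde P)\le c\,\frac{\Gamma(M^*,N/m^*)}N.\qquad\square$$

**Proof.** Write $\Gamma=\Gamma(M^*,N/m^*)$. Run $\mathcal A$ on the first $N$ examples to obtain $\hat P$. Integrating (5) gives $N\,\mathbf E\,d_H(P^*,\hat P)=O(\Gamma)$. From the same examples, form the Laplace estimate $P_M$ for each $M$. On a cell with $i$ examples, of which $j$ have class 1, it gives class 1 the probability $(j+1)/(i+2)$.

Denote the other $N$ examples by $(x^N,y^N)$, and compute $h$ from them. We build a weighted family of rules.

- For a group $G=\{M\}$ of the first kind, include $P_M$ with weight $e^{-L_G}$.
- For a group $G$ of the second kind and depth $m$, put $\lambda=\ln(e^e+N/m)$ and $\gamma=m/((N+m)\lambda)$. Choose a maximal set $\mathcal H_G'\subset C_G$ whose distinct members satisfy $h^2>N\gamma$. For each $P\in\mathcal H_G'$, include $P^\gamma=(1-\gamma)P+\gamma/2$ with weight

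$$\frac{e^{-L_G-h^2(P,\hat P)}}{Z_G},\qquad\text{where }Z_G=\sum_{P'\in\mathcal H_G'}e^{-h^2(P',\hat P)}.$$

The weights sum to at most 1. Normalize them to obtain a prior $\pi$; this decreases no weight.

For the second kind, $\ln(1/\gamma)\le2\lambda$ and $N\gamma\le m/\lambda$. For an integer $j\ge1$, the inequality $h^2(P,\hat P)\le jm$ implies $h^2(P,\hat P)/N\le\min\{jm/N,2\}\le4j\lambda\gamma$. Lemma 4 with $\rho=4j\lambda$ therefore gives

$$Z_G\le\sum_{j\ge1}e^{-(j-1)m+cm\ln(j\lambda)}\le e^{O(m\ln\lambda)}.\tag{21}$$

Let $\Pi(y^N\mid x^N)=\sum_P\pi(P)\prod_iP(y_i\mid x_i)$. Let $\Pi_i(\cdot\mid y^{i-1},x^N)$ be the conditional law of $y_i$ under this mixture. Output

$$\tilde P(\cdot\mid x)=\frac1N\sum_{i=1}^N\Pi_i(\cdot\mid y^{i-1},\ x_1,\ldots,x_{i-1},x,x_{i+1},\ldots,x_N),$$

where the nets and weights are recomputed for each modified sequence of attribute vectors.

Replacing $x_i$ by an independent draw from $Q$ does not change the law of $(x^N,y^{i-1})$. Convexity of $KL$ and the chain rule thus give

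$$N\,\mathbf E\,d_{KL}(P^*,\tilde P)\le\mathbf E\ln\frac{P^*(y^N\mid x^N)}{\Pi(y^N\mid x^N)}\le\mathbf E\left[\ln\frac1{\pi(P')}+\sum_iKL(P^*(\cdot\mid x_i)\|P'(\cdot\mid x_i))\right]\tag{22}$$

for any member $P'$ of the family that is chosen without using $y^N$. We make two choices.

First take $P'=P_{M^*}$. If $X$ is binomial with parameters $(i,p)$, then $\mathbf E[p/(X+1)]\le1/(i+1)$. By this fact and Jensen's inequality, the expected divergence on a cell with $i$ examples is at most $\ln\frac{i+2}{i+1}\le\frac1{i+1}$. Applying the same fact to the number of examples in each cell gives $\mathbf E\,d_{KL}(P^*,P_{M^*})\le m^*/(N+1)$. So (22) is at most $\ell(M^*)+\ln2+m^*$.

Second, let $G=[M^*]$. Choose $P\in\mathcal H_G'$ with $h^2(P^*,P)\le N\gamma$, and take $P'=P^\gamma$. Lemma 1 gives $h^2(P,P^\gamma)\le N\gamma$, so $h^2(P^*,P^\gamma)\le4N\gamma$. By Lemma 1 again, the sum in (22) is at most $4N\gamma(2+\ln(2/\gamma))=O(m^*)$. By (21),

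$$\ln\frac1{\pi(P^\gamma)}\le L_G+2N\gamma+2h^2(P^*,\hat P)+O(m^*\operatorname{llog}(N/m^*)).$$

Since $\mathbf E\,h^2(P^*,\hat P)=O(\Gamma)$, this choice bounds (22) by $O(\bar\ell(M^*)+m^*\operatorname{llog}(N/m^*)+\Gamma)$. The smaller of the two bounds is $O(\Gamma)$. □

## 6. Results on learnability of stochastic decision lists

In this section we show that the preceding bounds have the right order for decision lists of every depth. Constants may now depend on $k$.

**Theorem 3 (Sample complexity of stochastic decision lists).** Fix $k\ge1$. Let $n\ge4k$, $2\le m\le T$, $0<\epsilon\le2^{-9}$ and $0<\delta\le1/8$. The sample complexity of $C^k_{DL}(n,m)$ for the Hellinger distance and for the quadratic distance is

$$\Theta\left(\frac1\epsilon\left[m\ln\frac{eT}m+m\min\left\{\ln m,\ \operatorname{llog}\frac1\epsilon\right\}+\ln\frac1\delta\right]\right).\tag{23}$$

For each fixed $\delta$, the same order holds for the Kullback-Leibler divergence. For the variation distance, the sample complexity is

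$$\Theta\left(\frac1{\epsilon^2}\left[m\ln\frac{eT}m+\ln\frac1\delta\right]\right).\qquad\square\tag{24}$$

Statement (24) needs only Lemma 2 and standard arguments. We include it to show that the iterated logarithm depends on the choice of distance.

### 6.1. Worst-case upper bounds

**Proof of the upper bounds in Theorem 3.** For $d_H$, substitute (4) in (6), and note that (23) is increasing in $m\le T$. Lemma 1 gives the bound for $d_Q$. For $d_{KL}$, use Theorem 2 to make the expected loss at most $\epsilon\delta$, solving for $N$ as in the proof of Theorem 1. Then apply Markov's inequality.

For $d_V$ we use the method of Yatracos (1985). Identify a rule with the function $p(x)=P(1\mid x)$. Consider the sets $A=\{p>p'\}$ and $A\cap\{p''>u\}$, where $p,p',p''$ belong to the class and $u$ is real.

By Lemma 2, a list of depth at most $m$ can assign $J$ given points to terms in at most $\binom Tm\binom{J+m}m$ ways. Fix the assignments of $p$ and $p'$. Sort their at most $2m$ cells by decreasing value, placing cells of $p'$ first in ties. A point lies in $A$ exactly when the first cell containing it belongs to $p$. By Lemma 2 again, our sets have at most

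$$\left[\binom Tm\binom{J+m}m\right]^3\binom{J+2m}{2m}2^m$$

different intersections with the $J$ points. Their VC dimension is thus $O(m\ln(eT/m))$.

For a family of VC dimension $d$, a sample of size $O((d+\ln(1/\delta))/\epsilon^2)$ makes all empirical frequencies accurate to $\epsilon/20$ with probability $1-\delta/2$ (Devroye & Lugosi, 2001, Chapters 3 and 4). Apply this to the sets above and to the sets $A\times\{1\}$. Since $p''=\int_0^1\mathbf 1[p''>u]\,du$, all the statistics

$$\Delta(p'',A)=\frac1N\sum_i(y_i-p''(x_i))\mathbf 1_A(x_i)$$

are then within $\epsilon/10$ of their means. Output any $\hat p$ in the class with $\sup_A|\Delta(\hat p,A)|\le\epsilon/10$. The target $p^*$ is one such rule. Taking $A=\{p^*>\hat p\}$ and $A=\{\hat p>p^*\}$ gives $d_V=2\,\mathbf E_Q|p^*-\hat p|\le4\epsilon/5$. □

### 6.2. Matching lower bounds

**Proof of the lower bounds in Theorem 3.** Put $\theta=32\epsilon$ for $d_H$, $d_Q$ and $d_{KL}$, and put $\theta=32\epsilon^2$ for $d_V$. In both cases $\theta\le1/16$. Call two rules *separated* if $d_Q\ge\theta/2$ in the first case, or if $d_V\ge\sqrt{\theta/8}$ in the second. Both $\sqrt{d_Q}$ and $d_V$ satisfy the triangle inequality. By Lemma 1, an algorithm meeting the criterion identifies the target within any family of separated rules, with error probability at most $\delta$.

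*The confidence term.* The constant rules $1/2\pm\sqrt\theta$ are separated. Their divergence is at most $4\theta/(1/4-\theta)\le22\theta$. The two error probabilities of a test between laws of divergence $D$ sum to at least $e^{-D}/2$ (Tsybakov, 2009, Lemma 2.6). Hence

$$N\ge\frac{\ln(1/(4\delta))}{22\theta}=\Omega\left(\frac{\ln(1/\delta)}\theta\right).\tag{25}$$

*A product family.* The other two terms use families of a common form. We take $Q=\frac1r\sum_{i=1}^rQ_i$ and an integer $K\ge2$. For each $v\in\{1,\ldots,K\}^r$ we construct a list $p_v$ that equals $1/2+\phi_{i,v_i}$ on the support of $Q_i$, where

$$\mathbf E_{Q_i}\phi_{i,j}^2=\theta,\qquad\mathbf E_{Q_i}(\phi_{i,j}-\phi_{i,j'})^2\ge\theta\quad(j\ne j').\tag{26}$$

A Hamming ball of radius $r/4$ has at most $e^{0.563r}(K-1)^{r/4}\le K^{7r/8}$ points. So there are at least $K^{r/8}$ vectors $v$ that differ pairwise in at least $r/4$ places. The corresponding rules are at pairwise quadratic distance at least $\theta/2$. Each has divergence at most $4\theta$ from the constant rule $1/2$. Provided that they are separated, Fano's inequality gives

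$$4\theta N\ge\frac78\cdot\frac r8\ln K-\ln2.$$

Combining this with (25), we obtain

$$N=\Omega(r\ln K/\theta).\tag{27}$$

For both constructions, take two disjoint sets of $n'=\lfloor n/2\rfloor$ attributes, called *left* and *right*.

*The choice of terms.* Put

$$b=\binom{n'}{k-1},\qquad r=\min\{m-1,\ b\lfloor n'/2\rfloor\},\qquad a=\lceil r/b\rceil,\qquad K=\lfloor n'/a\rfloor\ge2.$$

Since $T=\Theta(n^k)$, we have $r=\Omega(m)$. If $a=1$, then $K=n'$. Otherwise $a\le2r/b$, so $K\ge n'b/(4m)=\Omega(T/m)$. In either case $\ln K=\Omega(\ln(eT/m))$.

Form $a$ disjoint blocks of $K$ right attributes. Choose $r$ distinct pairs $(A_i,Z_i)$, where $A_i$ is a set of $k-1$ left attributes and $Z_i$ is a block. Under $Q_i$, the attributes in $A_i$ equal 1, those in $Z_i$ are independent fair bits, and all others equal 0.

Let $t_{i,j}$ be the conjunction of the attributes in $A_i$ and the $j$-th attribute of $Z_i$. It vanishes on the support of $Q_{i'}$ for $i'\ne i$. The list $p_v$ gives each term $t_{i,v_i}$ the probability $1/2+\sqrt{2\theta}$, and gives the constant term the probability $1/2$. Its depth is $r+1\le m$.

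Here $\phi_{i,j}=\sqrt{2\theta}\,t_{i,j}$, so (26) holds. Also $\mathbf E_{Q_i}|\phi_{i,j}-\phi_{i,j'}|=\sqrt{\theta/2}$ for $j\ne j'$, so the selected rules are separated for $d_V$ as well. By (27), $N=\Omega(m\ln(eT/m)/\theta)$ for all four distances. This completes the proof of (24).

*The order of the terms.* It remains to obtain the middle term of (23). We may assume $m\ge4$, since otherwise the first term dominates it. Put

$$K=\min\{\lfloor m/2\rfloor,\ n',\ \lfloor\log_4(1/\theta)\rfloor\}\ge2,\qquad r=\min\left\{m-1-K,\ \binom{n'}k\right\}=\Omega(m).$$

Since $\ln m=O(\ln n')$, we have $\ln K=\Omega(\min\{\ln m,\operatorname{llog}(1/\epsilon)\})$.

Choose distinct sets $A_1,\ldots,A_r$ of $k$ left attributes, and let $t_i$ be the conjunction of the attributes in $A_i$. Choose distinct right attributes $z_1,\ldots,z_K$. Let $x_{i,l}$ be the vector whose ones are exactly $A_i\cup\{z_l\}$. Define $Q_i$ on $x_{i,1},\ldots,x_{i,K}$ by

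$$Q_i\{x_{i,l}:l\ge j\}=4^{1-j}\qquad(j=1,\ldots,K).$$

Start with the list $\langle z_1,\ldots,z_K,1\rangle$, in which every probability is $1/2$. To form $p_v$, insert each $t_i$ just before $z_{v_i}$, with probability $1/2+2^{v_i-1}\sqrt\theta\le1$. Terms inserted at the same place may be put in any order. The depth is $r+K+1\le m$.

The only nonconstant terms of this list that are true at $x_{i,l}$ are $t_i$ and $z_l$. Therefore

$$\phi_{i,j}(x_{i,l})=2^{j-1}\sqrt\theta\ \mathbf 1[l\ge j],\qquad\mathbf E_{Q_i}[\phi_{i,j}\phi_{i,j'}]=2^{-|j-j'|}\theta.$$

Thus (26) holds, and (27) gives the middle term of (23). The largest of our three lower bounds is at least their average, which completes the proof. □

All the lists in the last construction are built from the same set of terms. Hence, up to a constant, the cost $m\min\{\ln m,\operatorname{llog}(1/\epsilon)\}$ is unavoidable even for a learner that is told the unordered model.

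**Corollary 1 (Sample complexity of $C^k_{DL}(n)$).** Under the conditions of Theorem 3, the sample complexity of $C^k_{DL}(n)$ for the Hellinger distance is

$$\Theta\left(\frac{n^k}\epsilon\min\left\{\ln n,\ \ln\ln\frac1\epsilon\right\}+\frac1\epsilon\ln\frac1\delta\right).\qquad\square$$

**Proof.** Take $m=T=\Theta(n^k)$ in (23). □

From a comparison of upper bounds, Yamanishi suggested that stochastic decision lists need only slightly more examples than deterministic ones. The deterministic sample complexity is $\Theta((n^k+\ln(1/\delta))/\epsilon)$ (Ehrenfeucht et al., 1989; Hanneke, 2016). By Corollary 1, the ratio of the two at fixed confidence is unbounded, and its exact order is $\min\{\ln n,\ln\ln(1/\epsilon)\}$.

## 7. Conclusion

We have strengthened Yamanishi's target-dependent bound by replacing the description length of an ordered model with its unordered description length, at an additional cost of $O(\log\log(1/\epsilon))$ per cell. For stochastic decision lists, the resulting Hellinger bound is optimal simultaneously in the number of attributes, the depth, the accuracy and the confidence.

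Three questions are not settled here.

(1) *The ordinary MDL algorithm.* Our algorithm compares rules in pairs. We have not shown that minimizing a single penalized code length attains (6).

(2) *Confidence in Kullback-Leibler divergence.* Theorem 2 gives the right order for fixed $\delta$. It does not determine the dependence on $\delta$, or whether a hypothesis inside the class can attain the same order.

(3) *Computation time.* The algorithms in this paper are not efficient, and the results make no claim about polynomial-time learnability.

## References

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields, 151*, 353–401.

Baraud, Y. & Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Annals of Statistics, 46*, 3767–3804.

Bilodeau, B., Foster, D.J., & Roy, D.M. (2023). Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics, 51*, 762–790.

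Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 42*, 273–325.

Birgé, L. (2013). Robust tests for model selection. *IMS Collections, 9*, 47–64.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M.K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM, 36*, 929–965.

Catoni, O. (2004). *Statistical learning theory and stochastic optimization*. Lecture Notes in Mathematics 1851. Springer.

Chow, C.K. (1961). On the characterization of threshold functions. *Proceedings of the Symposium on Switching Circuit Theory and Logical Design* (pp. 34–38).

Devroye, L. & Lugosi, G. (2001). *Combinatorial methods in density estimation*. Springer.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation, 82*, 247–261.

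Gao, C., Han, F., & Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics, 48*, 629–654.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research, 17*(38), 1–15.

Haussler, D. & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete and Computational Geometry, 2*, 127–151.

Kearns, M. & Schapire, R. (1994). Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences, 48*, 464–497.

Louati, S. (2026). Minimax conditional distribution estimation under Kullback–Leibler loss. arXiv:2612.31097.

Mao, C., Weed, J., & Rigollet, P. (2018). Minimax rates and efficient algorithms for noisy sorting. *Proceedings of Algorithmic Learning Theory*. arXiv:1710.10388.

Massart, P. (2007). *Concentration inequalities and model selection*. Lecture Notes in Mathematics 1896. Springer.

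Rivest, R.L. (1987). Learning decision lists. *Machine Learning, 2*, 229–246.

Sart, M. (2017). Estimating the conditional density by histogram type estimators and model selection. *ESAIM: Probability and Statistics, 21*, 34–55. Statement numbers refer to arXiv:1512.07052.

Takeuchi, J. (1995). Improved sample complexity bounds for parameter estimation. *IEICE Transactions on Information and Systems, E78-D*, 526–531.

Tsybakov, A.B. (2009). *Introduction to nonparametric estimation*. Springer.

Yamanishi, K. (1992). A learning criterion for stochastic rules. *Machine Learning, 9*, 165–203.

Yang, Y. & Barron, A.R. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics, 27*, 1564–1599.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics, 13*, 768–774.
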